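\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\lone}{$\mathcal{L}_1$}
\newcommand{\II}{\mathbb{I}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Linf}[1]{\lVert #1\rVert_{\mathcal{L}_\infty}}
\newcommand{\Eact}{E_{\mathrm{act}}}
\newcommand{\xid}{x_{\mathrm{id}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Adaptive Control for Switching Reference Systems: Geometric Limits on Tracking Accuracy and Delay Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how closely any causal controller with a small loop delay $h$ can make a switched linear plant with bounded, time-varying matched uncertainty follow an exponentially stable switching reference system. Up to constant factors, the best worst-case error is $h$ times an index that depends only on the input subspaces, the allowed transitions, and the switching rate. This is proved for every bounded family of modes with uniformly full-rank input matrices and every transition graph, provided that the dwell time exceeds a multiple of $h\ln(2/h)$. No dwell time is needed if transitions are unrestricted, the unknown input gain is scalar, and only the state measurement is delayed. Sampled controllers of \lone{} type with a filter reset attain the bound. For single-input families with unrestricted transitions, the index is computed up to a logarithm from the Hausdorff content of the input directions, and every power of $h$ between $1/2$ and $1$ occurs as an optimal error. The same geometry limits stability. Under arbitrary switching in a convex set of input matrices whose ranges have trivial intersection, the largest parametric uncertainty that any controller tolerates has order $h^{-1/2}$, against at least order $h^{-1}$ for finitely many modes.
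\end{abstract}

\begin{keyword}
Adaptive Control, Switching System, Fundamental Limitations, Time-Delay Margin, Flight Control.
\end{keyword}

\end{frontmatter}

\section{Introduction}
A scheduled flight control law assigns a desired response to each design point, and an adaptive loop is asked to enforce that response despite uncertainty. Every such loop must tolerate some delay. At a single design point, the delay limits the bandwidth, and the bandwidth limits the accuracy. Once the design point switches, the designer also needs to know how much accuracy and delay margin the schedule itself costs, and whether a better controller could avoid that cost.

Model reference adaptive controllers for piecewise linear and piecewise affine plants are given in \cite{Sang2012} and \cite{Kersting2017}. Our starting point is \cite{Snyder2021}, where an \lone{} controller is shown to stay close to a filtered, non-adaptive reference system. That system is assumed to satisfy Lyapunov inequalities, and the theorem bounds neither its distance from the desired dynamics nor the effect of delay. Sampled adaptive laws are treated in \cite{SnyderL2F} and, for parameter-varying plants, in \cite{Zhao2020}. Delay margins of unswitched \lone{} controllers are derived in \cite{Cao2010}. These are guarantees for particular controllers. Limits that bind all controllers are known for scalar unswitched plants; see \cite{Xie2000}, \cite{Matni2024}, and \cite{Ho2026}.

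This paper gives such limits for each individual family of modes, together with controllers that attain them. The only stability hypothesis is that the desired dynamics are exponentially stable. There are three results, all for small delay $h$ and for uncertainties that may vary arbitrarily fast.
\begin{enumerate}
\item The optimal tracking error has order $hw$, where $w$ is an index defined by convex sets (Theorem~\ref{thm:main}). The lower bound needs no further hypothesis. The upper bound needs either a dwell time of order $h\ln(2/h)$, in which case it tolerates unknown time-varying actuator delay, or else scalar gain, unrestricted transitions, and sensor delay only.
\item For one input and unrestricted transitions, $w$ is determined up to a logarithm by the Hausdorff content of the input directions. For any number of inputs, an error $O(h)$ under arbitrary switching and sensor delay is possible exactly when there are finitely many input subspaces (Theorem~\ref{thm:index}).
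\item Under arbitrary switching, the geometry also determines how much parametric uncertainty can be stabilized, for two broad classes of families (Theorem~\ref{thm:margin}). For a polytope of input matrices with no common input direction, the best delay margin is inversely proportional to the \emph{square} of the uncertainty.
\end{enumerate}

Several ideas are borrowed. Resetting controller states at switches appears in \cite{Hespanha2002} and \cite{PourSafaei2012}. Describing peak performance by invariant convex sets is standard; see \cite{Blanchini2008}. The closest geometric results concern vector balancing games. Their value after $k$ rounds is $\sqrt{k}$ when all directions are allowed \citep{Spencer1977}, is governed by a zonotope for finitely many directions \citep{Barany1979,BaranyLim2025}, and has order $\sqrt{k}$ for a circular arc \citep{Barany2024}. The finite and segment cases of our index are counterparts of these facts. Removing a delay by interleaving two copies of an algorithm is due to \cite{Weinberger2002}. The appendices adapt Blaschke's rolling theorem \citep{Schneider2014} and the classical arguments of Frostman and Marstrand \citep{Mattila1995}.

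\section{Motivating Examples}
Two examples indicate why switching is more than a matter of filter tuning.

\emph{Carrying the Filter Across a Switch} \nopagebreak

Take two modes with $A_\pm=-\II$, $B_\pm=(1,\pm1)^\top$, unit input gain, and parameters $\theta_\pm=(0,\pm2)^\top$. Average the two state matrices of the filtered reference system of \cite{Snyder2021}. Whatever the filter, the second row of the average reads $\dot x_2=x_2$. Hence each fixed filter is destabilized by sufficiently fast alternation, although the desired dynamics are stable. The suggestion in Remark~6 of that paper, that a stabilizing filter can always be found, therefore does not extend to arbitrary switching.

\emph{Changes in the Input Direction} \nopagebreak

A disturbance acting just before a switch displaces the state along the old input direction. When the displacement is measured, that direction is no longer actuated. A matched disturbance thus leaves an unmatched residue at each switch. The index introduced below measures how well a controller can make these residues cancel.

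Throughout, $\nm{\cdot}$ is the Euclidean or induced norm, $\BB$ is the closed unit ball of $\IR^n$, and $B^\dagger=(B^\top B)^{-1}B^\top$. Sums of sets are Minkowski sums. We write $f\asymp g$ when $f/g$ lies between two positive constants.

\section{Optimal Tracking of Switching Reference Systems}
\subsection{Problem Formulation}
Let $\{(A_i,B_i,k_i):i\in\cI\}$ be a finite or infinite family of modes. The plant and the ideal system are
\begin{align*}
\dot x&=A_px+B_p\big(\omega(t)u+\theta^\top(t)x+\sigma(t)\big),\\
\dot x_{\mathrm{id}}&=A_p\xid+B_pk_pr(t),\qquad x(0)=\xid(0)=x_0,
\end{align*}
with $x\in\IR^n$ and $u\in\IR^m$. The switching signal $p$ is piecewise constant and right-continuous. Its switching times $0=t_0<t_1<\cdots$ are at least $\tau\in[0,1]$ apart; a longer dwell time is handled by changing the time unit. Its transitions belong to a set $\cG\subset\cI\times\cI$ that contains the diagonal. Switching is \emph{free} if $\cG=\cI\times\cI$, and \emph{arbitrary} if also $\tau=0$.

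\begin{assum}\label{as:bounds}
We have $\nm{A_i}\le a$, and the $m$ singular values of each $B_i$ lie in $[b_1,b_2]$ with $b_1>0$. The signals are measurable, with $\omega(t)\in\Omega$, $\nm{\theta(t)}\le D_\theta$, $\nm{\sigma(t)}\le D_\sigma$, and $\nm{k_pr(t)}\le D_r$, where $D_\sigma>0$. Also $\nm{x_0}\le D_x$. The set $\Omega$ is compact and convex and contains $\II$, and its elements have singular values in $[\omega_1,\omega_2]$ with $\omega_1>0$.
\end{assum}

Diagonal dominance is not required. The gain is \emph{scalar} if $\Omega$ consists of multiples of $\II$, as it always does for $m=1$.

\begin{assum}\label{as:stable}
There are $M,\lambda>0$ such that, for every admissible $p$, the transition matrix of $A_p$ satisfies $\nm{\Phi(t,s)}\le Me^{-\lambda(t-s)}$ for $t\ge s\ge0$.
\end{assum}

Both assumptions are in force throughout. The letters $c,C$ denote positive constants that may change from line to line and depend only on $n,a,b_1,b_2,\omega_1,\omega_2,M,\lambda$. In particular, they do not depend on the number of modes. Primed constants may also depend on the family.

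Fix $h\in(0,1]$. A \emph{controller with sensor delay} is any rule giving a locally integrable input such that $u(t)$ depends only on $x_0$, on $p,r$ over $[0,t]$, and on $x$ over $[0,t-h]$. It may be nonlinear and time-varying, with unlimited memory and amplitude. With $e\triangleq x-\xid$, define
\[
E(h,\tau)\triangleq\inf_{\text{controllers}}\ \sup_{x_0,p,r,\omega,\theta,\sigma}\Linf{e}.
\]
Under \emph{actuator delay}, a command $u_c$ is computed causally from undelayed signals and $u(t)=u_c(t-h(t))$. Here $h(t)\in[0,h]$ is measurable and unknown, and $u_c=0$ at negative times. Define $\Eact(h,\tau)$ likewise, over well-posed command laws, with the supremum also taken over $h(\cdot)$. The choice $h(t)\equiv h$ shows that $E\le\Eact$.

Let $S_i$ be the range of $B_i$, let $\Pi_i$ be the orthogonal projector onto $S_i$, and let $\DD_i\triangleq S_i\cap\BB$. Put
\[
\nu\triangleq\frac1{\max\{h,\tau\}},\quad
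\rho\triangleq D_\sigma+D_r+D_\theta M\Big(D_x+\frac{b_2D_r}{\lambda}\Big).
\]

\begin{defn}
A \emph{reservoir} with radius $\varrho\ge0$, defect $\eta\ge0$, and reach $\Lambda\ge1$ is a collection of compact convex sets $0\in K_i\subset\varrho\BB$ such that
\begin{equation}\label{eq:res}
K_i+\DD_i\subset K_j+\Lambda\DD_j+\eta\BB\quad\text{for all }(i,j)\in\cG.
\end{equation}
Its \emph{cost} is $J\triangleq1+\varrho+\nu\eta$. The \emph{switching index} $w(\nu)$ is the infimum of the costs of all reservoirs.
\end{defn}

The index depends only on $\nu$, $\cG$, and the subspaces $S_i$. If \eqref{eq:res} holds with $S_j$ in place of $\Lambda\DD_j$, the component in $S_j$ has norm at most $2\varrho+1+\eta\le2J$. So it suffices to verify that weaker inclusion, and we always take $\Lambda\le2J$. The choice $K_i=\{0\}$, $\eta=1$ shows that $1\le w(\nu)\le2\nu$.

\subsection{Control Architecture}
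Let $\kappa(z)$ be the point of least norm in $\{\omega^\top z:\omega\in\Omega\}$, and set
\[
F_i(y)\triangleq-\frac{\kappa(B_i^\top y)}{(b_2\omega_2)^2},\qquad
\epsilon\triangleq\frac1{12}\Big(\frac{b_1\omega_1}{b_2\omega_2}\Big)^2.
\]
Given a reservoir, let $Z_j(v)$ minimize $\dist(z,K_j)$ over $z\in v+\Lambda\DD_j$, with $Z_j(0)=0$. Then
\begin{equation}\label{eq:split}
\dist(Z_j(v),K_j)=\dist(v,K_j+\Lambda\DD_j).
\end{equation}
Both controllers divide time into \emph{epochs} and use the predictor
\[
\dot{\hat x}=A_px+B_pk_pr,\qquad \hat x=x\ \text{at the start of each epoch}.
\]

\emph{Controller I (actuator delay).} An epoch consists of $\lceil\nu\rceil$ consecutive intervals $[t_j,t_{j+1})$; the last is unbounded if switching stops. Let $T=h/\epsilon$, $R=2b_2\rho T/\epsilon$, and $v=(x-\hat x)/R$. At time $t_j$, compute $z_j=Z_{p(t_j)}(v(t_j))$. Until the next switch, command
\begin{equation}\label{eq:lawI}
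u_c(t)=\frac RT\,F_{p(t_j)}\big(v(t_j+lT)-z_j\big)
\end{equation}
on $[t_j+lT,t_j+(l+1)T)$, $l=0,1,\dots$

\emph{Controller II (sensor delay).} An epoch consists of $\lceil1/h\rceil$ blocks of length $h$, numbered $l=0,1,\dots$ Let $R=2b_2\rho h/\epsilon$ and $v_0=v_1=0$. Obtain $v_{l+2}$ by adding to $v_l$ the increment of $(x-\hat x)/R$ over block $l$. Set $z_l(i)=z_{l-2}(i)$ if $l\ge2$ and $p\equiv i$ on block $l-2$, and $z_l(i)=Z_i(v_l)$ otherwise. On block $l$, apply
\[
u(t)=\frac Rh\,\tilde F_{p(t)}\big(v_l-z_l(p(t))\big),
\]
where $\tilde F_i=F_i$ if $\Lambda=1$, and $\tilde F_i(y)=-B_i^\dagger y/\omega_2$ otherwise. Since $v_l$ uses only blocks up to $l-2$, the delay is respected.

The increments of $x-\hat x$ act as piecewise-constant estimates of the uncompensated uncertainty, and $v$ integrates them. For $m=1$ the map $F_i$ is linear, so between switches \eqref{eq:lawI} is a sampled \lone{} control law with a first-order filter. The offset $z_j$ resets the integrator of that filter.

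\subsection{Analysis of the Controllers}
Let $d\triangleq\theta^\top x+\sigma-k_pr$ and $\mu\triangleq\omega u+d$. Then $e(0)=0$ and
\begin{equation}\label{eq:err}
\dot e=A_pe+B_p\mu,\qquad\nm d\le\rho+D_\theta\nm e.
\end{equation}
Within an epoch, the derivative of $x-\hat x$ is $B_p\mu$.

\begin{lem}\label{lem:F}
For all $i,j\in\cI$, $\omega\in\Omega$, and $y\in S_i$,
\[
\nm{y+B_i\omega F_i(y)}\le(1-6\epsilon)\nm y,\quad
\nm{B_j\omega F_i(y)}\le\nm y.
\]
\end{lem}
\begin{pf}
Write $\kappa=\kappa(B_i^\top y)$, so that $b_1\omega_1\nm y\le\nm\kappa\le b_2\omega_2\nm y$. This gives the second bound. The least-norm property gives $(\omega^\top B_i^\top y)^\top\kappa\ge\nm\kappa^2$. Expanding the square,
\[
\nm{y+B_i\omega F_i(y)}^2\le\nm y^2-\frac{\nm\kappa^2}{(b_2\omega_2)^2}\le(1-12\epsilon)\nm y^2,
\]
which gives the first bound. \hfill$\square$
\end{pf}

\begin{lem}\label{lem:upper}
Let a reservoir satisfy $D_\theta hJ\le c$. Then $\Linf e\le C\rho hJ$ and $\Linf u\le C\rho\Lambda$ in each of these cases:
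\begin{enumerate}
\item[(a)] Controller I is used, with any actuator delay in $[0,h]$, and $\tau\ge2h\ln(2\Lambda)/\epsilon^2$.
\item[(b)] Controller II is used, switching is free, and either $\Lambda=1$ or the gain is scalar.
\end{enumerate}
\end{lem}
\begin{pf}
We first show that, as long as $\nm d\le2\rho$,
\begin{equation}\label{eq:pred}
\nm{x-\hat x}\le14RJ.
\end{equation}

\emph{Case (a).} On $[t_j,t_{j+1})$, let $i=p(t_j)$, $y=v-z_j\in S_i$, and $y_l=y(t_j+lT)$. We prove by induction on $j$ and $l$ that
\[
\nm{y_l}\le Y_l\triangleq\max\{\Lambda(1-\epsilon)^l,1/2\}.
\]
For $l=0$ this holds by the choice of $z_j$. The applied input differs from the current command only during the first $h$ time units of a sampling interval. It is then zero or comes from a sample of norm at most $2Y_l$. For $0\le s\le T$, up to the next switch, Lemma~\ref{lem:F} therefore gives
\begin{align*}
\nm{y(t_j+lT+s)}&\le\Big(1-\frac{6\epsilon s}T\Big)Y_l+\frac{3h}{T}Y_l+\frac{2b_2\rho T}{R}\\
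&\le\Big(1-\frac{6\epsilon s}T+5\epsilon\Big)Y_l.
\end{align*}
Thus $\nm{y_{l+1}}\le Y_{l+1}$, and $\nm y\le2Y_l$ between samples.

The last sampling interval before $t_{j+1}$ has $l\ge\tau/T-1\ge\ln(2\Lambda)/\epsilon$, so $Y_l=1/2$ there. Hence $v(t_{j+1}^-)\in z_j+\DD_i$. By \eqref{eq:res} and \eqref{eq:split}, $\dist(z_j,K_{p(t_j)})$ grows by at most $\eta$ per switch. It vanishes at the start of each epoch, so it never exceeds $\nu\eta$. Therefore $\nm v\le J+2\Lambda\le5J$.

\emph{Case (b).} For $t$ in block $l$, let $i=p(t)$, $z=z_l(i)$, and $g(t)=v_l+(h/R)B_i\mu(t)$. Then $v_{l+2}$ is the average of $g$ over the block. We claim that $v_l-z\in\Lambda\DD_i$ and
\begin{equation}\label{eq:hull}
g(t)\in\operatorname{conv}\big(\{v_l\}\cup(z+\DD_i)\big).
\end{equation}
The first statement holds for a new offset by definition, and for an inherited offset by the claim for block $l-2$. Next, $\bar d=(h/R)B_id$ lies in $\epsilon\DD_i$. If $\Lambda=1$, Lemma~\ref{lem:F} gives $g\in z+\DD_i$. Otherwise $\omega=\alpha\omega_2\II$ with $\alpha\in[\epsilon,1]$, and $g=(1-\alpha)v_l+\alpha(z+\bar d/\alpha)$. This proves the claim.

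Let $V$ be the distance to the closed convex hull of $\bigcup_i(K_i+\DD_i)$. It is convex, and since switching is free, \eqref{eq:res} and \eqref{eq:split} give $V\le V(v)+\eta$ on $Z_i(v)+\DD_i$. Let $U_l$ be the maximum of $V$ over the point $v_l$ and, if block $l-2$ had a single mode $i$, the disc $z_{l-2}(i)+\DD_i$. Then $U_0=U_1=0$. By \eqref{eq:hull}, both $V(g(t))$ and $U_{l+2}$ are at most $U_l+\eta$. They are at most $U_l$ if $l\ge2$ and $p$ is constant on blocks $l-2,l-1,l$.

For each parity of $l$, the latter condition fails at most $7\nu$ times per epoch. Indeed, if $\tau<h$, there are at most $2\nu$ blocks. If $\tau\ge h$, there are at most $3\nu$ switches, each affecting at most two blocks of a given parity, and one initial block. Hence $v_l$ and $g(t)$ lie in $7J\BB$. On block $l$, $(x-\hat x)/R$ equals $v_{l+1}$ plus a convex combination of $v_l$ and values of $g$. This proves \eqref{eq:pred}.

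Epochs have length at least one. By \eqref{eq:pred}, the integral of $B_p\mu$ over any interval of length at most one has norm at most $42RJ$. Split $e(t)=\int_0^t\Phi(t,s)B_p\mu\,ds$ at $t-1,t-2,\dots$ and integrate by parts on each piece. This yields
\[
\nm{e(t)}\le\frac{42M(1+a)}{1-e^{-\lambda}}RJ\le C\rho hJ.
\]
If $CD_\theta hJ<1$, the continuous function $D_\theta\nm e$ thus never reaches $\rho$. By \eqref{eq:err}, $\nm d\le2\rho$ for all time. The input bound follows because the arguments of $F_i$ and $\tilde F_i$ have norm at most $\Lambda$. \hfill$\square$
\end{pf}

\begin{thm}\label{thm:main}
For every family, every $\cG$, and all $h$ and $\tau$,
\begin{equation}\label{eq:lower}
\Eact(h,\tau)\ge E(h,\tau)\ge\frac{b_1D_\sigma}{2+3a}\,h\,w(\nu).
\end{equation}
Conversely, suppose that $D_\theta h\,w(\nu)\le c$.
\begin{enumerate}
\item[(a)] If $\tau\ge Ch\ln(2/h)$, then $\Eact(h,\tau)\le C\rho\,h\,w(\nu)$.
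\item[(b)] If switching is free and the gain is scalar, then $E(h,\tau)\le C\rho\,h\,w(\nu)$ for every $\tau\in[0,1]$.
\end{enumerate}
\end{thm}
\begin{pf}
For (a) and (b), apply Lemma~\ref{lem:upper} to a reservoir with $J\le2w(\nu)$. Its reach is at most $8/h$.

For \eqref{eq:lower}, we build a reservoir from an arbitrary controller with worst-case error $X<\infty$. Take $x_0=0$, $r=0$, $\theta=0$, and $\omega=\II$, so that $x=e$. Divide time into rounds of length $1/\nu$, with $p$ constant on each. Let $\beta=b_1D_\sigma h$. In a round with mode $i$, let $\sigma$ vanish except during the last $h$ time units, where $\sigma=(\beta/h)B_i^\dagger y$ for some $y\in\DD_i$.

Because of the delay, the input during the round does not depend on $y$. Neither does the \emph{center} $z$ of the round, defined as its initial state plus $\int B_iu\,dt$. The final state $x^+(y)$ satisfies
\begin{equation}\label{eq:round}
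\nm{x^+(y)-z-\beta y}\le aX/\nu.
\end{equation}
Thus $z+\beta\DD_i\subset(1+a)X\BB$, and both $\nm z$ and $\beta$ are at most $(1+a)X$.

Let $K_i$ be the closed convex hull of the points $\pm z/\beta$, over all rounds with mode $i$ in all such histories. If $(i,j)\in\cG$, the next round can have mode $j$, and its center lies in $x^+(y)+S_j$. By \eqref{eq:round},
\[
z/\beta+\DD_i\subset K_j+S_j+\frac{aX}{\nu\beta}\BB.
\]
The right side is closed, convex, and symmetric, so it contains $K_i+\DD_i$. The sets $K_i$ therefore form a reservoir of cost at most $(2+3a)X/\beta$. \hfill$\square$
\end{pf}

\begin{rem}
(Actuator delay needs a dwell time) Let switching be free, $\tau\le h$, and $S_1\ne S_2$. The range of $B_1+B_2$ cannot contain $S_1$, so some unit vector $\xi$ has $B_1^\top\xi=-B_2^\top\xi=g\ne0$. Take $x_0,r,\theta$ zero, $\omega=\II$, and $h(t)\equiv h$. On each interval $[lh,(l+1)h)$, the input is fixed before the mode is chosen. Choose the mode so that $\xi^\top B_p\int u\,dt\ge0$, and let $\sigma=D_\sigma B_p^\top\xi/\nm g$. Then $\xi^\top x$ stays bounded only if $a\Linf x\ge D_\sigma\nm g$. So $\Eact$ does not tend to zero with $h$.
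\end{rem}

\begin{rem}
(Rate of variation) Triangular pulses give \eqref{eq:lower} with half the constant. The lower bound thus holds for continuous disturbances with a finite but unknown derivative bound, as in \cite{Snyder2021}. It is not claimed when a derivative bound independent of $h$ is prescribed.
\end{rem}

\subsection{Evaluation of the Switching Index}
Measure the distance between $m$-dimensional subspaces by the norm of the difference of their projectors. It is at most one, and for lines it is the sine of the angle. For $0<\delta\le1$, let $\cH(\delta)$ be the infimum of $\sum_lr_l$ over finite covers of $\{S_i\}$ by closed balls with radii $r_l\in[\delta,1]$. This is the one-dimensional Hausdorff content at resolution $\delta$, and it is subadditive over subfamilies. Define
\[
W(\nu)\triangleq\inf_{0<\delta\le1}\Big(\frac{\cH(\delta)}\delta+\nu\delta\Big),\qquad
\phi(t)\triangleq\frac t{1+\ln t}.
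\]
Then $1\le W(\nu)\le2\sqrt\nu$, and $W(\nu)\le N$ if there are $N$ distinct subspaces. On $[1,\infty)$, $\phi$ is increasing and $\phi(t)/t$ is decreasing.

The function $\cH$ is nondecreasing, and scaling the radii shows that $\cH(\delta)/\delta$ is nonincreasing. So $\cH$ is continuous, and some $\delta_\nu\in(0,1]$ satisfies
\begin{equation}\label{eq:balance}
\cH(\delta_\nu)/\delta_\nu=\nu\delta_\nu\ge W(\nu)/2.
\end{equation}

Lower bounds on $w$ come from testing \eqref{eq:res} in unactuated directions. Given modes $i_l$ and vectors $\xi_l\in\BB\cap S_{i_l}^\perp$, let $z_l$ maximize $\xi_l^\top z$ over $K_{i_l}$. Whenever $(i_j,i_l)\in\cG$, \eqref{eq:res} gives
\begin{equation}\label{eq:test}
\xi_l^\top(z_l-z_j)\ge\nm{\Pi_{i_j}\xi_l}-\eta.
\end{equation}
For $0<b\le1$, call such pairs $(i_l,\xi_l)$, $l=0,\dots,N$, an \emph{$(N,\delta,b)$-chain} if $\xi_l-\xi_{l-1}=s_l\zeta_l$ with $s_l\ge\delta$ and
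\[
\nm{\zeta_l}\le1,\quad\nm{\Pi_{i_{l-1}}\zeta_l}\ge b,\quad\sum_l\nm{\zeta_{l+1}-\zeta_l}\le1.
\]

\begin{lem}\label{lem:chain}
Given an $(N,\delta,b)$-chain, suppose that points $z_l\in\varrho\BB$ satisfy \eqref{eq:test} whenever $|l-j|=1$. Then
\[
1+\varrho+\nu\eta\ge\frac b6\min\{N+1,\nu\delta\}.
\]
\end{lem}
\begin{pf}
Add \eqref{eq:test} for both orders of $l-1$ and $l$, and divide by $s_l$. This gives $\zeta_l^\top(z_l-z_{l-1})\ge b-2\eta/\delta$. Summation by parts yields $N(b-2\eta/\delta)\le3\varrho$. So either $\eta\ge b\delta/4$ or $\varrho\ge Nb/6$. \hfill$\square$
\end{pf}

The next lemma supplies chains and is proved in App.~\ref{app:chains}. Its bounds on $\xi_l^\top q$ are needed only for the delay margin.

\begin{lem}\label{lem:exist}
Let $q$ be a unit vector.
\begin{enumerate}
\item[(a)] Suppose that $\{B_i\}$ contains the segment joining two matrices $B^0,B^1$ with different ranges, and that $q$ is not in the range of $B^0$. There are $s_0,b,c_0\in(0,1]$ such that every $0<\delta\le s_0$ admits an $(\lfloor s_0/\delta\rfloor,\delta,b)$-chain with $B_{i_l}=B^0+l\delta(B^1-B^0)$ and $\xi_l^\top q\ge c_0$.
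\item[(b)] Let $m=1$, and let $q$ be at distance at least $\alpha>0$ from a line through the origin. Let a nonempty subfamily lie within distance $\alpha/8$ of that line and have content $Q\delta$ at resolution $\delta$. It admits an $(N,\delta/2,1/2)$-chain with $\xi_l^\top q\ge\alpha/8$ and $N+1\ge c\,\phi(Q)$. If its lines are coplanar, one can take $N+1\ge cQ$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:index}
The switching index has the following properties.
\begin{enumerate}
\item[(a)] Every family has a reservoir of reach $1$ and cost at most $11W(\nu)$.
\item[(b)] If $m=1$ and switching is free, then
\[
\frac{c\,W(\nu)}{1+\ln W(\nu)}\le w(\nu)\le11W(\nu).
\]
If the $B_i$ are also coplanar, then $w(\nu)\ge cW(\nu)$.
\item[(c)] For any $m$ and free switching, $w$ is bounded as $\nu\to\infty$ if and only if $\{S_i\}$ is finite.
\item[(d)] Let $\{B_i\}$ contain a segment whose endpoints have different ranges, and let $\cG=\{(i,j):\nm{B_i-B_j}\le\Delta\}$, $0<\Delta\le\infty$. Then
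\[
w(\nu)\asymp1+\min\{\nu\Delta,\sqrt\nu\},
\]
with constants that depend on the family but not on $\nu$ or $\Delta$. This order is attained with reach $1$.
\end{enumerate}
\end{thm}
\begin{pf}
(a) For a projector $\Pi$ and $r>0$, define the norm
\[
f_{\Pi,r}(\xi)\triangleq\big(\nm{\Pi\xi}^2+r^2\nm\xi^2\big)^{1/2}.
\]
Take a cover with centers $\Pi^l$ and radii $r_l\in[\delta,1]$. Let $K$ be the sum of ellipsoids with support function
\[
H=\sum_l\frac{6r_l}\delta f_{\Pi^l,r_l}.
\]
Its radius is at most $9\sum_lr_l/\delta$. By Lemma~\ref{lem:roll} in App.~\ref{app:roll}, $H-f_{\Pi_i,\delta}$ is convex for each $i$. Being even and positively homogeneous, it is the support function of a symmetric compact convex set $K_i$. Since $\nm{\Pi_i\xi}\le f_{\Pi_i,\delta}(\xi)\le\nm{\Pi_i\xi}+\delta\nm\xi$,
\[
K_i+\DD_i\subset K\subset K_j+\DD_j+\delta\BB\quad\text{for all }i,j.
\]
The cost is at most $10\sum_lr_l/\delta+\nu\delta$. Now choose $\delta$ and the cover nearly optimally.

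(b) For $n=1$ we have $W=1$, so let $n\ge2$. Cover the space of lines by $C$ balls of radius $1/8$. By subadditivity and \eqref{eq:balance}, the subfamily in one of them has $Q\ge cW(\nu)$ at resolution $\delta_\nu$. Apply Lemma~\ref{lem:exist}(b) with $\alpha=1$ and $q$ orthogonal to the center of that ball. Lemma~\ref{lem:chain} and \eqref{eq:balance} give the lower bounds.

(c) The finite case follows from (a). Otherwise, distinct subspaces $S_{i_l}$ converge to some $S$. Discarding finitely many, write them as graphs of distinct maps $G_l:S\to S^\perp$ with $\nm{G_l}\le1$. Choose $\xi\in S^\perp$ of norm $1/2$ outside the countably many proper subspaces $\ker(G_l-G_j)^\top$, $l\neq j$. The vectors $\xi_l=\xi-G_l^\top\xi$ are distinct and lie in $\BB\cap S_{i_l}^\perp$. Their differences lie in $S$, where $\nm{\Pi_{i_l}y}\ge\nm y/\sqrt2$. Adding \eqref{eq:test} for both orders gives
\[
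\nm{z_l-z_j}\ge\sqrt2-2\eta/\nm{\xi_l-\xi_j}.
\]
If $w$ were bounded, there would be reservoirs of bounded radius and arbitrarily small defect. A fixed ball would then contain arbitrarily large $1$-separated sets, which is impossible.

(d) For $y\in\DD_i$ and $(i,j)\in\cG$, we have $\nm{y-\Pi_jy}\le\Delta/b_1$. So $K_i=\{0\}$ is a reservoir of reach $1$ and cost $1+\nu\Delta/b_1$. With (a), this gives the upper bound. For the lower bound, combine Lemmas~\ref{lem:exist}(a) and~\ref{lem:chain} with $\delta=\min\{s_0/\sqrt\nu,\Delta/\nm{B^1-B^0}\}$. \hfill$\square$
\end{pf}

By (a), $hw(\nu)\le22\sqrt h$, so the smallness condition of Theorem~\ref{thm:main} holds for all small $h$. For reservoirs of reach $1$, Lemma~\ref{lem:upper} gives inputs bounded independently of $h$. It also allows matrix gains in Controller II and requires only $\tau\ge Ch$ in Controller I. In particular, by (a), (c), and \eqref{eq:lower}, arbitrary switching gives $E(h,0)=O(h)$ exactly when $\{S_i\}$ is finite.

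\subsection{The Optimal Delay Margin}
For arbitrary switching, let $L(h)$ be the supremum of those $D_\theta$ for which $E(h,0)<\infty$. Beyond this value, no controller keeps the state uniformly bounded.

\begin{thm}\label{thm:margin}
Let switching be arbitrary, and write $W=W(1/h)$. Every family satisfies
\[
L(h)\ge\frac c{hW}\ge\frac{c}{2\sqrt h}.
\]
For all sufficiently small $h$, the following converses hold.
\begin{enumerate}
\item[(a)] If $\{B_i\}$ is convex and $\bigcap_iS_i=\{0\}$, then $L(h)\le C'/\sqrt h$.
\item[(b)] Let $m=1$. Suppose that there are two subfamilies at positive distance from each other, each with content at least $c'\cH(\delta)$ at every resolution $\delta$. Then
\[
L(h)\le C'\,\frac{1+\ln W}{hW}.
\]
The logarithm can be omitted if the $B_i$ are coplanar.
\end{enumerate}
\end{thm}
\begin{pf}
The lower bound follows from Theorem~\ref{thm:index}(a) and Lemma~\ref{lem:upper}(b). For the converses, take a controller with finite worst-case error and $D_\theta>0$. Fix $x_0=0$, $r=0$, and $\omega=\II$. Let $\mathcal X$ be the set of all states reached at any time under any $p,\theta,\sigma$, and let $X=\sup_{\mathcal X}\nm x$. The proof of \eqref{eq:lower} shows that $X>0$. Let $q$ be the direction of a point of $\mathcal X$ with norm at least $X/2$.

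We first choose an $(N,\delta,b)$-chain with $\xi_l^\top q\ge c_0$, where $b,c_0>0$ depend only on the family.

In case (a), each unit vector lies outside the range of some $B^0$ in the family, and some $B^1$ has a different range. Lemma~\ref{lem:exist}(a) applies. With $c_0$ halved, the same chains serve all nearby unit vectors, so compactness of the sphere makes the constants uniform. Taking $\delta=s_0\sqrt h$ gives $\min\{N+1,\nu\delta\}\ge c'/\sqrt h$.

In case (b), let $2\alpha$ be the distance between the subfamilies. One of them is at distance at least $\alpha$ from $\IR q$. Cover it by $C'$ balls of radius $\alpha/8$ centered at its own points. Apply Lemma~\ref{lem:exist}(b) to the piece of largest content at resolution $\delta_\nu$. By \eqref{eq:balance}, the chain has $\min\{N+1,\nu\delta\}\ge c'\phi(W)$, or at least $c'W$ in the coplanar case.

Let $h<c_0/(4+4a)$ and $\beta=c_0b_1D_\theta hX/4$. For each $l$, choose $x_l\in\mathcal X$ with
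\begin{equation}\label{eq:extreme}
\xi_l^\top x_l\ge\sup_{x\in\mathcal X}\xi_l^\top x-hX\ge(c_0/2-h)X.
\end{equation}
Continue a history ending at $x_l$ for $h$ time units in mode $i_l$, with $\sigma=0$. The input on this interval does not depend on how $\theta$ is continued. For $y\in\DD_{i_l}$, impose $\theta^\top x=(\beta/h)B_{i_l}^\dagger y$ by taking
\[
\theta(t)=\frac{\beta\,x(t)\,(B_{i_l}^\dagger y)^\top}{h\nm{x(t)}^2}.
\]
This is admissible while $\nm x\ge c_0X/4$. During that time $\nm x\le X$ and $\xi_l^\top\dot x=\xi_l^\top A_{i_l}x\ge-aX$. By \eqref{eq:extreme} and the bound on $h$, $\xi_l^\top x$ stays above $c_0X/4$. So the choice is admissible on the whole interval.

Define $z_l$ by $\beta z_l=x_l+\int B_{i_l}u\,dt$. Then
\[
\beta\,\xi_l^\top z_l=\xi_l^\top x_l,\qquad
\beta(z_l+\DD_{i_l})\subset\mathcal X+ahX\BB.
\]
Let $\varrho=(1+a)X/\beta$. The inclusion gives $\nm{z_l}\le\varrho$ and $\varrho\ge1$. Applying $\xi_l^\top$ to the inclusion with index $j$, and using \eqref{eq:extreme}, gives \eqref{eq:test} with $\eta=h\varrho$. Since $\nu=1/h$, Lemma~\ref{lem:chain} yields
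\[
\frac b6\min\{N+1,\nu\delta\}\le3\varrho=\frac{12(1+a)}{c_0b_1D_\theta h}.
\]
Both converses follow. \hfill$\square$
\end{pf}

\begin{rem}
(All exponents occur) Let $A_i=-\II$ and $B_i=(1,i)^\top$, where $i$ ranges over the two-piece self-similar Cantor set in $[0,1]$ of dimension $s\in(0,1)$. It is covered by $C'\delta^{-s}$ balls of radius $\delta$. Its natural measure shows that every cover has $\sum_lr_l^s\ge c'$. Hence $\cH(\delta)\asymp\delta^{1-s}$, and the same holds for each half. Thus $W(\nu)\asymp\nu^{s/(1+s)}$. Under arbitrary switching, as $h\to0$,
\[
E(h,0)\asymp h^{1/(1+s)},\qquad L(h)\asymp h^{-1/(1+s)}.
\]
The index sets $\{0,1\}$ and $[0,1]$ give the endpoints $s=0$ and $s=1$.
\end{rem}

To summarize, every controller with finite error produces a reservoir, and under the conditions of Theorem~\ref{thm:main} every nearly optimal reservoir produces a controller of comparable accuracy. For the families of Theorem~\ref{thm:margin}(a), the best delay margin at large $D_\theta$ has order $D_\theta^{-2}$. With $N$ input subspaces it is at least $c/(ND_\theta)$.

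\section{Application to Flight Control}
Short period dynamics have two states and one input, so $w\asymp W$ under free switching. Suppose that $N\ge2$ design points have input directions equally spaced over an angle $\gamma\le1$. A ball of radius $r$ contains at most $1+CrN/\gamma$ of them. Hence $\cH(\delta)\asymp\min\{N\delta,\delta+\gamma\}$, and
\[
w(\nu)\asymp\min\{N,\,1+\sqrt{\gamma\nu}\}.
\]
If only transitions between adjacent design points are allowed, in either direction, then
\[
w(\nu)\asymp\min\{N,\,1+\gamma\nu/N\}.
\]
Here the upper bound follows from Theorem~\ref{thm:index}(a) and from $K_i=\{0\}$, $\eta=\gamma/(N-1)$. For the lower bound, rotate the directions to $(1,g_l)^\top$ with $|g_l|\le1$, and apply Lemma~\ref{lem:chain} to $\xi_l=(-g_l,1)^\top/2$. In both formulas the constants are independent of $N$, $\gamma$, and $\nu$.

Consider the transport aircraft in the appendix of \cite{Snyder2021}. By Gershgorin's theorem, the symmetric parts of its six matrices $A_i$ are at most $-0.35\,\II$. So Assumption~\ref{as:stable} holds under arbitrary switching, with $M=1$ and $\lambda=0.35$. The ratios of the two entries of the $B_i$ lie in $[0.05194,0.05692]$, so the input directions fit in a ball of radius $0.0025$. Therefore
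\[
W(\nu)\le\min\{6,\,1+0.1\sqrt\nu\}.
\]
The second bound remains valid for every interpolated schedule. The control effectiveness of this aircraft changes appreciably with airspeed, but the index responds only to the rotation of the input direction, which is small.

\section{Conclusion}
The best achievable tracking of a switching reference system under delay has been characterized, up to constants, by a convex index of the input subspaces. The characterization covers all families and transition graphs satisfying Assumptions~\ref{as:bounds} and~\ref{as:stable}, for small $h$ and dwell times above $Ch\ln(2/h)$. It covers all dwell times for free switching, scalar gain, and sensor delay. The same geometry gives the order of the optimal delay margin for convex families without a common input direction. It remains open whether the logarithm in Theorem~\ref{thm:index}(b) is needed. For general families, the optimal error at shorter dwell times with a matrix gain or restricted transitions is also left open.

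\begin{thebibliography}{99}

\bibitem[{B\'ar\'any(1979)}]{Barany1979}
B\'ar\'any, I. (1979). On a class of balancing games. \emph{J. Combinatorial Theory A}, 26, 115--126.

\bibitem[{B\'ar\'any(2024)}]{Barany2024}
B\'ar\'any, I. (2024). A special balancing game, Victor Grinberg's question. arXiv:2412.08238.

\bibitem[{B\'ar\'any and Lim(2025)}]{BaranyLim2025}
B\'ar\'any, I. and Lim, J. (2025). Balancing games on unbounded sets. arXiv:2512.03273.

\bibitem[{Blanchini and Miani(2008)}]{Blanchini2008}
Blanchini, F. and Miani, S. (2008). \emph{Set-Theoretic Methods in Control}. Birkh\"auser.

\bibitem[{Cao and Hovakimyan(2010)}]{Cao2010}
Cao, C. and Hovakimyan, N. (2010). Stability margins of \lone{} adaptive control architecture. \emph{IEEE Trans. Automatic Control}, 55(2), 480--487.

\bibitem[{Hespanha and Morse(2002)}]{Hespanha2002}
Hespanha, J.P. and Morse, A.S. (2002). Switching between stabilizing controllers. \emph{Automatica}, 38(11), 1905--1917.

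\bibitem[{Ho(2026)}]{Ho2026}
Ho, D. (2026). Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

\bibitem[{Kersting and Buss(2017)}]{Kersting2017}
Kersting, S. and Buss, M. (2017). Direct and indirect model reference adaptive control for multivariable piecewise affine systems. \emph{IEEE Trans. Automatic Control}, 62(11), 5634--5649.

\bibitem[{Matni et~al.(2024)}]{Matni2024}
Matni, N., Ames, A.D., and Doyle, J.C. (2024). Towards a theory of control architecture: A quantitative framework for layered multi-rate control. arXiv:2401.15185.

\bibitem[{Mattila(1995)}]{Mattila1995}
Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem[{Pour~Safaei et~al.(2012)}]{PourSafaei2012}
Pour~Safaei, F.R., Hespanha, J.P., and Stewart, G. (2012). On controller initialization in multivariable switching systems. \emph{Automatica}, 48(12), 3157--3165.

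\bibitem[{Sang and Tao(2012)}]{Sang2012}
Sang, Q. and Tao, G. (2012). Adaptive control of piecewise linear systems: the state tracking case. \emph{IEEE Trans. Automatic Control}, 57(2), 522--528.

\bibitem[{Schneider(2014)}]{Schneider2014}
Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press.

\bibitem[{Snyder et~al.(2021a)}]{Snyder2021}
Snyder, S., Zhao, P., and Hovakimyan, N. (2021a). \lone{} adaptive control for switching reference systems: Application to flight control. arXiv:2101.00134.

\bibitem[{Snyder et~al.(2021b)}]{SnyderL2F}
Snyder, S., Zhao, P., and Hovakimyan, N. (2021b). \lone{} adaptive control with switched reference models: Application to Learn-to-Fly. arXiv:2108.08462.

\bibitem[{Spencer(1977)}]{Spencer1977}
Spencer, J. (1977). Balancing games. \emph{J. Combinatorial Theory B}, 23, 68--74.

\bibitem[{Weinberger and Ordentlich(2002)}]{Weinberger2002}
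Weinberger, M.J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. \emph{IEEE Trans. Information Theory}, 48(7), 1959--1976.

\bibitem[{Xie and Guo(2000)}]{Xie2000}
Xie, L.L. and Guo, L. (2000). How much uncertainty can be dealt with by feedback? \emph{IEEE Trans. Automatic Control}, 45(12), 2203--2217.

\bibitem[{Zhao et~al.(2020)}]{Zhao2020}
Zhao, P., Snyder, S., Hovakimyan, N., and Cao, C. (2020). Robust adaptive control of linear parameter-varying systems with unmatched uncertainties. arXiv:2010.04600.

\end{thebibliography}

\appendix
\section{Comparison of Ellipsoids}\label{app:roll}
\begin{lem}\label{lem:roll}
If $\nm{\Pi-\Pi'}\le r$ and $0<\delta\le r$, then $(6r/\delta)f_{\Pi,r}-f_{\Pi',\delta}$ is convex.
\end{lem}
\begin{pf}
Write $f=f_{\Pi,r}$ and $g=f_{\Pi',\delta}$. The inequality $\nm{\Pi'\xi}^2\le2\nm{\Pi\xi}^2+2r^2\nm\xi^2$, and its counterpart with the projectors exchanged, give
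\[
g\le\sqrt3\,f,\qquad f\le\sqrt3\,(r/\delta)\,g.
\]
At $\xi\ne0$, the Hessian of a Euclidean norm $f$ is the quadratic form $y\mapsto\min_tf(y-t\xi)^2/f(\xi)$. So the Hessian of $g$ is at most $3\sqrt3\,r/\delta\le6r/\delta$ times that of $f$. The difference is therefore convex on lines that miss the origin. On lines through the origin it is a nonnegative multiple of the absolute value. \hfill$\square$
\end{pf}

\section{Construction of Chains}\label{app:chains}
\emph{Proof of Lemma~\ref{lem:exist}(a).} Choose $\xi$ orthogonal to the range of $B^0$, with $\xi^\top q\ne0$ and $\xi^\top B^1\ne0$. Each of the last two conditions excludes a proper subspace. Choose the sign so that $\xi^\top q>0$.

Let $B(s)=B^0+s(B^1-B^0)$, let $\Pi(s)$ project onto its range, and put $\xi(s)=(\II-\Pi(s))\xi$. This curve is smooth on $[0,1]$ because $B(s)$ has full column rank. Scale $\xi$ so that the curve and its first two derivatives have norm at most one. Differentiating $\xi(s)^\top B(s)=0$ gives $\xi'(0)^\top B^0=-\xi^\top B^1\ne0$. By continuity, there are $s_0,b,c_0\in(0,1]$ such that
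\[
\nm{\Pi(s)(\xi(t)-\xi(s))}\ge b(t-s),\qquad\xi(s)^\top q\ge c_0
\]
for $0\le s\le t\le s_0$. Take $\xi_l=\xi(l\delta)$ and $s_l=\delta$ for the links $l\geq1$, with $\xi_0=\xi$. Since $\nm{\zeta_{l+1}-\zeta_l}\le\delta$, this is a chain. \hfill$\square$

\emph{Proof of Lemma~\ref{lem:exist}(b).} Choose a largest set $\mathcal Z$ of lines in the subfamily such that every closed ball of radius $r\ge\delta$ contains at most $r/\delta$ of them. It has $k\le1/\delta$ elements.

Every line of the subfamily lies in a ball of some radius $r\ge\delta$ that contains at least $\lfloor r/\delta\rfloor\ge r/(2\delta)$ elements of $\mathcal Z$. For lines in $\mathcal Z$ take $r=\delta$, and for the others use maximality. By the $5r$ covering lemma, any family of balls of bounded radius has a disjoint subfamily whose fivefold enlargements cover its union. Here the disjoint balls have total radius at most $2\delta k$, so $k\ge Q/10$.

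Let the unit vector $\zeta$ span the given line. Each line of $\mathcal Z$ is spanned by a vector $\zeta+g$ with $g\perp\zeta$ and $\nm g\le\alpha/7$. The distance between two such lines is at most $\nm{g-g'}$. By the choice of $\mathcal Z$, the $j$th nearest neighbor of any $g$ is therefore at distance at least $(j+1)\delta$.

Let $\bar q$ be the projection of $q$ onto $\zeta^\perp$, so $\nm{\bar q}\ge\alpha$. Draw $\xi$ uniformly from the ball in $\zeta^\perp$ with center $\bar q/(2\nm{\bar q})$ and radius $1/4$. Join $g$ and $g'$ by an edge if $|\xi^\top(g-g')|<\delta/2$. This has probability at most $C\delta/\nm{g-g'}$. Summing the harmonic series shows that, for some $\xi$, the average degree is at most $C(1+\ln k)$.

By Tur\'an's theorem, a graph with $k$ vertices and average degree $\bar k$ has an independent set of size at least $k/(1+\bar k)$. We obtain $N+1\ge c\,\phi(k)\ge c\,\phi(Q)$ lines whose values $\xi^\top g$ are $\delta/2$-separated. If the lines are coplanar, all differences $g-g'$ are parallel to one unit vector $g_*$. Some $\xi$ in the ball has $|\xi^\top g_*|\ge1/4$, and then all $k$ lines can be kept.

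Order the chosen lines by increasing $\xi^\top g_l$, and put
\[
\xi_l=\xi-(\xi^\top g_l)\zeta.
\]
Then $\xi_l\perp\zeta+g_l$. Since $\nm\xi\le3/4$, $|\xi^\top g_l|\le\alpha/8$, and $\xi^\top q\ge\alpha/4$, we have $\xi_l\in\BB$ and $\xi_l^\top q\ge\alpha/8$. Finally, $\xi_l-\xi_{l-1}=-s_l\zeta$ with $s_l\ge\delta/2$, and $\nm{\Pi_{i_l}\zeta}\ge1/2$ for every $l$. This is the required chain. \hfill$\square$

\end{document}
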